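# Clone-Robust Scores in Metric Spaces: Lipschitz Weights with Quasi-Polylogarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benchmark consists of at most $N$ tasks in a metric space. An adversary moves every task by at most $\delta$ and adds any number of $\delta$-clones. How far must the weighted score of a model move? Existing clone-robust weights limit how much weight leaves a fixed neighborhood, but they let even perfect clones change the score. We construct positive weights, determined by the distance matrix and free of any length scale, under which every $1$-Lipschitz score moves by at most $(\log N)^{O(\log\log N)}\,\delta$. The bound holds in every metric space. It does not depend on the number of clones, the dimension, the diameter, or the separation of the tasks. We also show that every symmetric weighting loses a factor $\Omega(\log N)$. The proof rests on a step that squares the error of an approximate weighting while increasing its sensitivity only polylogarithmically.

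## 1 Introduction

The decathlon committee receives a letter from a sprinter: "Ten events are too few. Please add the 101 metres." The committee agrees, and promises to reweigh the events so that nobody gains from the change. The next letter asks for the 102 metres, and the one after that for a thousand further races. Can the committee keep its promise with a rule that sees only the current list of events?

Designers of machine learning benchmarks face the same question. Berriaud and Wattenhofer [4] proposed to place tasks in a metric space and to derive their weights from the distances. Their motivation is that near-duplicate tasks should not alter a benchmark's outcome. Their axioms, however, constrain individual weights, and allow weight to shift inside a neighborhood of a fixed radius $\alpha$. The same is true of the later extension to arbitrary metrics [5]. The error in the aggregated score therefore need not vanish as the clones become exact.

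We ask for the guarantee on the outcome itself: $\delta$-clones should move every aggregated score by at most $L\delta$. The question is how $L$ must grow with the number $N$ of genuine tasks. If it grew like a power of $N$, the guarantee would say little about large benchmarks.

**Contribution & Outline.** We prove that the best constant $L(N)$ valid in all metric spaces satisfies
$$\tfrac12\log_2 N\;\le\; L(N)\;\le\;\exp\big(O((\log\log N)^2)\big).$$
Section 3 states the axioms and proves the lower bound. Section 4 presents the construction behind the upper bound, Theorem 1, which is our main result. Section 5 explains why the construction is not yet an efficient algorithm, and Section 6 discusses consequences and the remaining gap. The appendices contain the full proofs.

## 2 Related Work

Independence of exact clones goes back to Tideman [16], and Nash averaging [3] brought a similar requirement to benchmarks. Approximate clones were treated by Procaccia, Schiffer and Zhang [14] through Voronoi volumes, and in [4] through volumes of balls. Both constructions are Euclidean.

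The closest work is that of Berriaud, Wangsutthitham and Wattenhofer [5], whose weights are efficiently computable in every metric space. With their uniform distribution of radii, a task and its $\delta$-clones receive at most the former weight of an $O(\alpha)$-neighborhood of that task, plus $O(N^2\delta/\alpha)$. Our guarantee covers simultaneous attacks on all tasks, involves no radius $\alpha$, and is subpolynomial in $N$. In exchange we give up their efficiency, and also their clone fairness axiom, which is incompatible with robust scores (Section 3).

In metric geometry, Ishiki [8] recently assigned an invariant measure of full support to every compact metric space, continuously in the Gromov–Hausdorff topology. His argument is a topological selection. For finite spaces, Theorem 1 is a quantitative counterpart. Magnitude weightings are continuous only in an approximate sense [17], although their total mass is stable when the weights are nonnegative [7].

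Shvartsman's Lipschitz selector for finite-dimensional convex sets [15], applied to the simplex of distributions on a set, gives a Lipschitz weighting on sets of at most $N$ points, with some constant depending on $N$. Related retractions between spaces of finite subsets are studied in [1, 2, 9]. We know of no published bound for our problem that is subpolynomial in $N$.

Our proof borrows several classical tools: McShane's extension formula [12], cones of log-Lipschitz functions [11], metric partitions of unity [10], and the counting of scales at which balls grow [6]. Alternating smoothing with a quadratically convergent correction is the pattern of Nash–Moser iteration [13].

## 3 Weighting Functions and Robustness Axioms

A *weighting function* $f$ assigns to each finite nonempty metric space $S$ a probability distribution $f(S)$ on $S$. For a measure $\mu$ we write $\mu(\varphi)=\sum_x\mu(x)\varphi(x)$. The Wasserstein distance is
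$$W_1(p,p')=\max\{p(\varphi)-p'(\varphi):\varphi\text{ is 1-Lipschitz}\}.$$
The Hausdorff distance $d_H(S,S')$ is the least $\delta$ such that each point of either set lies within $\delta$ of the other set. Whenever we compare two spaces, they lie in a common metric space, on which the test functions are defined.

**Axiom 1 (Positivity).** $f(S)(x)>0$ for all $x\in S$.

**Axiom 2 (Similarity Invariance).** If a bijection $\sigma:S\to S'$ multiplies all distances by the same constant, then $f(S')(\sigma(x))=f(S)(x)$.

Axiom 2 implies both the symmetry and the topological invariance axioms of [4]. It also rules out any preferred length scale.

**Axiom 3 ($(N,L)$-Score Robustness).** If $|S|\le N$ and $S'$ is any finite set, then
$$W_1(f(S),f(S'))\le L\, d_H(S,S').$$

Axiom 3 is a quantitative form of the class continuity axiom of [4]. Indeed, let $|S|\le N$, let the points of $S$ be at least $s$ apart, and let a surjection $\pi:S'\to S$ move points by at most $\delta$. Testing with multiples of indicator functions on $S$ gives
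$$\sum_{x\in S}\big|f(S)(x)-f(S')(\pi^{-1}(x))\big|\le 2(L+1)\delta/s.$$
A four-point example in [4, Section 3] shows that symmetry and class continuity exclude clone fairness. The weighting functions of [4, 5] therefore fail Axiom 3 for every $L$ once $N\geq 4$.

Some growth of $L$ is unavoidable.

**Proposition 1.** *Let $N\ge3$. If $f$ is invariant under self-isometries and is $(N,L)$-score robust on subsets of the 3-regular tree, then $L\ge\frac12\log_2N$.*

*Proof.* Let $r=\lfloor\log_2(2N/3)\rfloor$, and let $S,S'$ be the spheres of radius $r$ around adjacent vertices $o,o'$. Each has $3\cdot2^{r-1}\le N$ points, and $d_H(S,S')=1$. Self-isometries act transitively on each sphere, so both weightings are uniform.

Let $\varphi$ be the signed distance to the midpoint of the edge $oo'$, positive on the side of $o$. Then
$$f(S)(\varphi)=\tfrac23(r+\tfrac12)-\tfrac13(r-\tfrac12)=\tfrac r3+\tfrac12=-f(S')(\varphi).$$
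Hence $L\ge 2r/3+1\ge\frac12\log_2N$. ∎

**Back to Benchmarks.** Suppose that the distance between two tasks bounds the difference between any model's scores on them. Under Axiom 3, every weighted score moves by at most $L\delta$, however many $\delta$-clones are submitted. A model that leads another by more than $2L\delta$ keeps its lead. The rule does not need to know $\delta$, or which tasks are genuine.

## 4 Error Squaring Approach

We first build weights that are robust up to an additive error, and then remove the error.

Let $\mathcal C_\beta$ be the cone of positive functions whose logarithm is $\beta$-Lipschitz. We write $a\approx_\eta b$ for $e^{-\eta}b\le a\le e^\eta b$, and $cS$ for $S$ with all distances multiplied by $c$. A nonzero measure $\mu$ on $S$ is *$(r,h)$-spread* if every closed ball of radius $r$ has measure at least $e^{-h}\mu(S)$.

**Definition 1 (Scheme).** Fix $n\geq2$, and let $0<\delta\le\varepsilon\le1\le h$. A *$(\delta,\varepsilon,h)$-scheme* assigns an $(\varepsilon,h)$-spread measure $\mu_S$ to every metric space $S$ with at most $n$ points, compatibly with isometries, such that
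$$\mu_S(F)\approx_{\beta\varepsilon}\mu_{S'}(F)\qquad\text{whenever } d_H(S,S')\le\delta,\quad 1\le\beta\le1/\varepsilon,\quad F\in\mathcal C_\beta .$$

The ratio $\varepsilon/\delta$ is the *sensitivity* of the scheme. A covering linear program gives a first example.

**Proposition 2.** *For every $\varepsilon\in(0,1]$ there is an $\big(\varepsilon^2/(64\ln 2n),\,\varepsilon,\,\ln 2n\big)$-scheme.*

Its sensitivity grows like $1/\varepsilon$. To do better, we make each number $\mu_S(F)$ exactly Lipschitz in $S$, at the price of losing linearity in $F$.

**Lemma 1 (Envelope).** *Let $\beta,\delta,\eta>0$ satisfy $\beta\delta\le\eta$. Let nonzero measures $\mu_S$ be assigned to the spaces with at most $n$ points, compatibly with isometries. Suppose that $\mu_S(F)\approx_\eta\mu_{S'}(F)$ whenever $F\in\mathcal C_\beta$ and $d_H(S,S')\le\delta$. Then there are compact sets $\mathcal L_S$ of measures on $S$, compatible with isometries, such that $T_S(F)=\min_{\lambda\in\mathcal L_S}\lambda(F)$ satisfies the following for all $F\in\mathcal C_\beta$:*

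1. *$\lambda(F)\approx_{5\eta}\mu_S(F)$ for every $\lambda\in\mathcal L_S$;*
2. *$T_S(F)\approx_{4\eta t/\delta}T_{S'}(F)$ whenever $d_H(S,S')\le t\le\delta$.*

**The Squaring Step.** We now turn the envelope back into a measure. Given a $(\delta,\varepsilon,h)$-scheme with $\varepsilon$ small, let $Q=2^J$ be the largest power of $64$ with $Q\varepsilon\le1/5$. Put $\beta_j=2^j$ for $0\le j\le J$. Let $T^j$ be the envelope with parameters $(\beta,\delta,\eta)=(5\beta_j,\delta,5\beta_j\varepsilon)$.

As a reference measure we use the same scheme at a finer scale, $\nu=\mu_{QS}$. Define
$$Z_j(x)=\sum_y e^{-\beta_jd(x,y)}\nu(y),\qquad q_{j,y}(x)=\frac{e^{-\beta_jd(x,y)}}{Z_j(x)},$$
$$\tau_0(y)=T^0_S(q_{0,y}),\qquad \tau_j(y,z)=T^j_S(q_{j,y}\,q_{j-1,z}).\tag{1}$$
The tables $\tau_j$ drive a Markov chain from coarse to fine scales:
$$m_0=\tau_0\nu,\qquad K_j(z,y)=\frac{\tau_j(y,z)\nu(y)}{\sum_{y'}\tau_j(y',z)\nu(y')},\qquad m_j=m_{j-1}K_j.\tag{2}$$
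We set $\mu^+_S=m_J$.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. Suppose that $\varepsilon\le1/C_0$ and $\varepsilon^+:=C_0Jh\varepsilon/Q\le1$. Then $\mu^+$ is a $(\delta/Q,\varepsilon^+,C_0h)$-scheme. Moreover:*

- *(a) $\mu^+_S=w\,\mu_{QS}$ for some $w\in\mathcal C_Q$;*
- *(b) $\mu^+_S(F)\approx_{C_0Jh\beta/Q}\mu_S(F)$ for $F\in\mathcal C_\beta$ and $1\le\beta\le Q/(2h)$.*

The error is essentially squared, while the sensitivity grows only by the factor $C_0Jh$. The reason is a cancellation. When $S$ moves by $\delta/Q$, the local masses of $\nu$ may change by a relative amount $\varepsilon$, which is far too much. If the envelopes were one and the same linear functional, the effects of this change would telescope across the levels. At level $j$ they fail to be so by a relative amount $O(\beta_j\varepsilon)$, and the change in mass enters only multiplied by this defect.

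After $O(\log\log N)$ steps the error is polynomially small in $N$. Properties (a) and (b) then make rescaled copies of the scheme fit together.

**Proposition 4.** *Let $N$ be large, $\eta=N^{-4}$, and $\gamma_j=8^j$ for $j\in\mathbb Z$. There are a number $\Lambda$ with $\ln N\le\Lambda\le\exp(O((\log\log N)^2))$ and measures $\mu^j_S$ on the spaces with at most $N$ points, compatible with isometries, such that:*

1. *$\mu^j_S$ is $(1/\gamma_j,\Lambda)$-spread;*
2. *$\mu^j_S(F)\approx_{\eta+\Lambda\gamma_jd_H(S,S')}\mu^j_{S'}(F)$ for all $F\in\mathcal C_{4\gamma_j}$;*
3. *for each $S$ and $j$ there is $u\in\mathcal C_{\eta\gamma_j}$ with $\mu^j_S(F)\approx_\eta\mu^{j+1}_S(uF)$ for all $F\in\mathcal C_{4\gamma_j}$;*
4. *for some integer $p\ge1$, we have $\mu^{j+p}_S=\mu^j_{8^pS}$ for all $j$ and $S$.*

**The Random Descent.** A last procedure removes the error $\eta$. Let $\widehat T^j$ be the envelope of $\mu^j$ with parameters $(4\gamma_j,\eta/(\Lambda\gamma_j),2\eta)$.

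Draw $\xi$ uniformly from $[1/2,1]$ and put $s_j=\xi/(N\gamma_j)$. The *clusters of level $j$* are the connected components of the graph that joins points of $S$ at distance at most $s_j$. For such a cluster $A$, let
$$p_{j,A}(x)=\frac{e^{-\gamma_jd(x,A)}}{\sum_{A'}e^{-\gamma_jd(x,A')}},$$
where $A'$ ranges over the clusters of level $j$.

For very negative $j$ there is a single cluster, and we set $G_j=1$. For increasing $j$, we choose a cluster $A_j$ and update $G$ by
$$\Pr[A_j=A\mid\text{earlier choices}]\;\propto\;\widehat T^j_S(G_{j-1}\,p_{j,A}),\qquad G_j=G_{j-1}\,p_{j,A_j}.\tag{3}$$
Almost surely the clusters settle on a single point. The law of this point is our weighting, up to an average over rescalings and an extension to larger sets.

**Theorem 1.** *For every $N\ge3$ there is a weighting function that satisfies Axioms 1, 2 and 3 with*
$$L=\exp\big(O((\log\log N)^2)\big).$$

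The proof, in Appendix B, compares the descents on two sets at distance $t$. While their clusters match, the envelopes keep the transition probabilities close with no additive error. A typical descent branches at only $O(\log N)$ scales, so these differences have a small sum. The clusters stop matching at an expected scale $O(N^3t)$, and the additive error is paid only at that scale. This is why $\eta=N^{-4}$ suffices.

## 5 Computational Considerations

Theorem 1 is an existence result. The first scheme needs only linear and convex quadratic programming, and (2) is a product of small matrices. The obstacle is the envelope, which is an infimum over all nearby metric spaces with a bounded number of points. We know no polynomial-time method to evaluate it, and we have not optimized the constants. Whether the same robustness can be reached efficiently is open.

## 6 Discussion

**Extension to Perfect Clones.** In a pseudo-metric space, merge the points at distance zero, apply $f$, and split each weight equally within its class. Lipschitz scores are constant on classes, so Theorem 1 still holds. Exact copies then have no effect on any score.

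**Lipschitz Selections.** In a normed space, the barycenter $\sum_xf(S)(x)\,x$ lies in the convex hull of $S$. Testing Axiom 3 with linear functionals shows that it is $L$-Lipschitz on sets of at most $N$ points. Every normed space is therefore a retract of its space of subsets with at most $N$ points, with Lipschitz constant $(\log N)^{O(\log\log N)}$. This quantifies the retraction in [1, Proposition 4.1].

**The Remaining Gap.** We have not determined $L(N)$ exactly. Each of our $O(\log\log N)$ squaring steps loses a polylogarithmic factor, and we do not know whether $L(N)=O(\log N)$. Our function also depends on the chosen bound $N$. It would be useful to have a single function that achieves the same estimate for all $N$.

## A Preliminaries & Notations

The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants.

**Cones.** The cone $\mathcal C_\beta$ is closed under sums, positive multiples and minima. Products and quotients add the parameters $\beta$. A function in $\mathcal C_\beta$ that is bounded by $M$ is $\beta M$-Lipschitz. Real Lipschitz functions extend to any larger metric space with the same constant [12], so members of $\mathcal C_\beta$ extend too.

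**Ranges.** For a random variable $Y\ge0$, let $\|Y\|=\inf\{r>0:\mathbb E e^{Y/r}\le e\}$. Convexity and Jensen's inequality give the following facts.

- The quantity $\|\cdot\|$ is subadditive, and $\mathbb EY\le\|Y\|$.
- If $\|Y\|\le r\le1/\beta$, then $\mathbb Ee^{\beta Y}\le e^{\beta r}$ and $\mathbb Ee^{-\beta Y}\ge e^{-\beta r}$.
- If $\mathbb Ee^{\beta Y}\le e^c$ with $c\ge1$, then $\|Y\|\le c/\beta$. In particular, changing probabilities by a bounded factor changes $\|Y\|$ by a bounded factor.

The *range* of a Markov kernel $K$ is the maximum over $z$ of $\|d(z,y)\|$, where $y$ has law $K(z,\cdot)$. Ranges are subadditive under composition.

**Lemma 2.** *Let $K$ have range at most $r$ and satisfy $K(z,y)\approx_{b\,d(z,z')}K(z',y)$, where $br\ge1$. If $F\in\mathcal C_\beta$, then $KF\in\mathcal C_b$. If also $\beta r\le1$, then $KF\approx_{\beta r}F$ and $KF\in\mathcal C_{11br\beta}$.*

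*Proof.* The first two claims follow from the facts above. We also have $\sum_yK(z,y)|F(y)-F(z)|\le2\beta rF(z)$. Put $\ell=d(z,z')$. If $\ell\le1/b$, then
$$|KF(z')-KF(z)|=\Big|\sum_y\big(K(z',y)-K(z,y)\big)\big(F(y)-F(z)\big)\Big|\le4br\beta\ell F(z)\le11br\beta\ell\,KF(z).$$
Otherwise $|\ln KF(z')-\ln KF(z)|\le\beta\ell+2\beta r\le3br\beta\ell$. ∎

**Lemma 3.** *Suppose that $2ba\le1$ and that $\nu(G)\approx_{2ba}\nu'(G)$ for all $G\in\mathcal C_{2b}$. Then every $G\in\mathcal C_b$ and every real function $u$ satisfy*
$$|(\nu'-\nu)(Gu)|\le20a\,\big(b\|u\|_\infty+\operatorname{Lip}u\big)\min\{\nu(G),\nu'(G)\}.$$

*Proof.* Scale $u$ so that $b\|u\|_\infty+\operatorname{Lip}u=b$. Then $Gu=G(2+u)-2G$. Both terms belong to $\mathcal C_{2b}$, and they are at most $3G$ and $2G$. Now use $e^{2ba}-1\le4ba$. ∎

**Lemma 4.** *Let $\pi,\pi'$ be probability measures with $\pi(F)\approx_\kappa\pi'(F)$ for all $F\in\mathcal C_\beta$. Suppose that both have mean distance at most $r$ from a point $o$, where $r\ge1/\beta$. Then $W_1(\pi,\pi')\le11\kappa r$.*

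*Proof.* Let $\varphi$ be 1-Lipschitz with $\varphi(o)=0$. Both $\psi=3/\beta+2d(\cdot,o)$ and $\psi+\varphi$ belong to $\mathcal C_\beta$. Their integrals under either measure are at most $5r$ and $6r$. Finally, $x\approx_\kappa y$ implies $|x-y|\le\kappa\max(x,y)$. ∎

## B Proofs of the Main Results

### B.1 The Covering Scheme (Proposition 2)

Put $\gamma=4\ln(2n)/\varepsilon$ and
$$k(x,y)=\max\{e^{-\gamma d(x,y)}-1/(2n),\,0\}.$$
Then $k$ vanishes at distances at least $\varepsilon/4$, and $\gamma\delta=\varepsilon/16$. Write $k\lambda(x)=\sum_yk(x,y)\lambda(y)$.

Among the measures on $S$ of least total mass satisfying $k\lambda\ge1$ on $S$, let $\lambda=\mu_S$ be the one of least Euclidean norm. It is unique, hence compatible with isometries. Let $\sigma$ solve the dual program, which maximizes the mass subject to $k\sigma\le1$ on $S$.

Since $k(x,x)\ge1/2$, duality gives $\lambda(S)=\sigma(S)\le2n$. Every ball of radius $\varepsilon/4$ has $\lambda$-measure at least one, so $\lambda$ is $(\varepsilon,\ln 2n)$-spread. By complementary slackness, $k\lambda=1$ on the support of $\sigma$, and $k\sigma=1$ on the support of $\lambda$.

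Let $\lambda',\sigma'$ be the corresponding measures on $S'$, where $d_H(S,S')\le\delta$. With $c=\lambda(S)/(2n)\le1$, the function $k\lambda+c$ belongs to $\mathcal C_\gamma$. Hence $k\lambda\ge1-\varepsilon/8$ on $S'$. Likewise, $k\sigma'\le1+\varepsilon/4$ on $S$.

For $F\in\mathcal C_\beta$ write $\langle m,m'\rangle=\sum_{x,y}m(x)F(x)k(x,y)m'(y)$. Exchanging the two arguments changes this quantity by a factor of at most $e^{\beta\varepsilon/4}$. Therefore
$$\lambda'(F)=\langle\lambda',\sigma'\rangle\le e^{\beta\varepsilon/4}\langle\sigma',\lambda'\rangle=e^{\beta\varepsilon/4}\sigma'(F),$$
$$(1-\varepsilon/8)\,\sigma'(F)\le\langle\sigma',\lambda\rangle\le e^{\beta\varepsilon/4}\langle\lambda,\sigma'\rangle\le e^{\beta\varepsilon/4}(1+\varepsilon/4)\,\lambda(F).$$
For $\beta\ge1$ this gives $\lambda'(F)\le e^{\beta\varepsilon}\lambda(F)$. The reverse inequality follows by symmetry. ∎

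### B.2 The Envelope (Lemma 1)

Call $\pi:R\to S$ an *$s$-map* if $|R|\le n$ and the two spaces embed in a common metric space in which $d_H(R,S)\le s$ and $\pi$ moves points by at most $s$. By gluing ambient spaces, an $s$-map followed by a $t$-map is an $(s+t)$-map. Let $\mathcal L_S$ be the closure of
$$\{e^{3\eta s/\delta}\,\pi_*\mu_R:\ 0\le s\le\delta,\ \pi:R\to S\text{ is an }s\text{-map}\}.$$
This set contains $\mu_S$. For $F\in\mathcal C_\beta$, extended to the ambient space, we have
$$\pi_*\mu_R(F)\approx_{\beta s}\mu_R(F)\approx_\eta\mu_S(F).$$
Since $\beta s\le\eta$, this proves the first claim. Taking $F=1$ gives compactness.

For the second claim, let $\lambda'=e^{3\eta s/\delta}\pi_*\mu_R$ for an $s$-map $\pi:R\to S'$. If $s+t\le\delta$, compose $\pi$ with a nearest-point map $S'\to S$. This gives
$$T_S(F)\le e^{3\eta t/\delta+\beta t}\lambda'(F)\le e^{4\eta t/\delta}\lambda'(F).$$
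If $s+t>\delta$, then
$$e^{3\eta t/\delta}\lambda'(F)\ge e^{3\eta}e^{-2\eta}\mu_{S'}(F)\ge\mu_S(F)\ge T_S(F).$$
Take the infimum over $\lambda'$, and then exchange $S$ and $S'$. ∎

### B.3 The Squaring Step (Proposition 3)

Let $d_H(S,S')\le\delta/Q$. Put $E=S\cup S'$, $\mu=\mu_S$ and $a=\varepsilon/Q$. The implicit constants below do not depend on $C_0$.

Let $\nu$ be any convex combination of $\mu_{QS}$ and $\mu_{QS'}$, and use it to define $Z_j$ and $q_{j,y}$ on $E$. Both $\mu$ and $\nu$ are $(1/Q,h)$-spread on $E$. Hence
$$e^{-h-1}\le Z_j(x)/\nu(E)\le1,\qquad \mu(q_{j,y})\approx_{h+1}\mu(E)/\nu(E).\tag{4}$$
The function $q_{j,y}(x)$ belongs to $\mathcal C_{2\beta_j}$ in $x$ and to $\mathcal C_{\beta_j}$ in $y$. By (4), the Markov kernel $P_j(x,y)=q_{j,y}(x)\nu(y)$ has range at most $2h/\beta_j$.

Define the ideal tables $\tau_j^0(y,z)=\mu(q_{j,y}q_{j-1,z})$. For $j=0$, here and below, the variable $z$ and all terms of level $-1$ are omitted.

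Call tables $(\tau_j)$ *admissible* if $\tau_j\approx_{30\beta_j\varepsilon}\tau^0_j$ and $\tau_j$ belongs to $\mathcal C_{\beta_j}$ in each variable. Admissible tables form a convex set. By Lemma 1, it contains the tables (1) built from $T_S$ and those built from $T_{S'}$. We analyze the chain (2) for arbitrary admissible tables, and write
$$M_j(y,z)=\tau_j(y,z)\nu(y)\nu(z),\qquad M^0_j(y,z)=\tau^0_j(y,z)\nu(y)\nu(z).$$

**Step 1: Densities.** Set $w_0=\tau_0$, $\rho_0=1$, and
$$\rho_j(z)=\frac{w_{j-1}(z)}{\sum_y\tau_j(y,z)\nu(y)},\qquad w_j(y)=\sum_z\rho_j(z)\tau_j(y,z)\nu(z).$$
Then $m_j=w_j\nu$ and $m_{j-1}(z)K_j(z,y)=\rho_j(z)M_j(y,z)$.

Integrating $\tau_j^0$ against $\nu$ in $y$ gives $\mu(q_{j-1,z})$, and integrating it in $z$ gives $\mu(q_{j,y})$. Level $j$ thus adds at most $60\beta_j\varepsilon$ to the logarithmic error between $w_j(y)$ and $\mu(q_{j,y})$. Summing the geometric series yields
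$$w_j(y)\approx_{O(\beta_j\varepsilon)}\mu(q_{j,y}),\qquad\rho_j\approx_{O(\beta_j\varepsilon)}1,\qquad w_j\in\mathcal C_{\beta_j},\qquad\rho_j\in\mathcal C_{2\beta_j}.\tag{5}$$
For the ideal tables there is no error, and $m_J=\mu P_J$.

Property (a) follows from (5). By (4) and (5), $\mu_S^+$ is $(\varepsilon/Q,\,3h+O(1))$-spread.

**Step 2: Value Functions.** Up to a bounded factor, $K_j(z,\cdot)$ is the law obtained by drawing $x$ proportionally to $\mu(x)q_{j-1,z}(x)$ and then drawing $y$ from $P_j(x,\cdot)$. By (4), the first draw satisfies $\mathbb Ee^{\beta_{j-1}d(x,z)}\le e^{2h+2}$. So there is an absolute $C_1\ge1$ such that $r_j=C_1h/\beta_j$ bounds the sum of the ranges of the kernels $K_i$ with $i\ge j$.

Fix $\beta\ge1$ and $F\in\mathcal C_\beta$. Define
$$U_j=K_{j+1}\cdots K_JF,\qquad D_j(y,z)=U_j(y)-U_{j-1}(z),\qquad\theta_j=\min(1,\beta r_j),$$
so that $U_J=F$ and $D_0=U_0$.

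*Claim.* We can write $D_j=\Gamma_jv_j$, where in each variable $\Gamma_j$ belongs to $\mathcal C_{O(Q+\beta)}$, and $v_j$ is $O(1)$-bounded and $O(Q+\beta)$-Lipschitz. Moreover,
$$M^0_j(\Gamma_j)\lesssim\theta_j\,m_J(F).\tag{6}$$

By (5), it suffices to prove (6) with $m_{j-1}(z)K_j(z,y)$ in place of $M^0_j(y,z)$.

If $\theta_j=1$, which includes the case $j=0$, take $\Gamma_j=U_j(y)+U_{j-1}(z)$. Then $v_j$ is a difference of functions in $\mathcal C_{O(Q+\beta)}$ that are bounded by one. Inequality (6) holds because $m_i(U_i)=m_J(F)$ for every $i$.

If $\theta_j<1$, take $\Gamma_j=\theta_jF(z)e^{d(y,z)/r_j}$. By Lemma 2, both $U_j$ and $U_{j-1}$ are $\approx_{\theta_j}F$ and belong to $\mathcal C_{O(\theta_jQ)}$. The inequality $e^{\beta d}-1\le\theta_j(e^{d/r_j}-1)$ then gives $|D_j|\lesssim\Gamma_j$.

Moving one variable by $\ell\le1/Q$ changes $D_j$ by
$$O(\theta_jQ\ell)\,F(z)e^{\beta d(y,z)}\lesssim Q\ell\,\Gamma_j,$$
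and changes $\Gamma_j$ by a factor $1+O(Q\ell)$. This gives the Lipschitz bound on $v_j$ for short moves. For longer moves it follows from boundedness. Finally, the range bound gives
$$\sum_yK_j(z,y)\Gamma_j(y,z)\le e\theta_jF(z)\le e^2\theta_jU_{j-1}(z),$$
which proves (6) and the claim.

**Step 3: First Variation.** Let $\nu$ and the tables depend in a Lipschitz way on a parameter $s$, and denote derivatives in $s$ by dots. Differentiating (2), and using $\sum_y\tau_j(y,z)\nu(y)D_j(y,z)=0$ for $j\ge1$, gives for almost every $s$
$$\frac d{ds}m_J(F)=\dot m_0(U_0)+\sum_{j\ge1}m_{j-1}\dot K_jU_j=\sum_{j=0}^J\sum_{y,z}\rho_j(z)\dot M_j(y,z)D_j(y,z).\tag{7}$$

**Step 4: Changing the Tables.** Fix $\nu$, and take two admissible families with $\tau_j\approx_{O(\beta_jc)}\tau'_j$ for some $c\le\varepsilon$. Along the segment between them, $|\dot M_j|\lesssim\beta_jc\,M_j^0$. By (6) and (7), $\ln m_J(F)$ changes by at most
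$$O\Big(c\sum_j\beta_j\theta_j\Big)=O(cJh\beta).\tag{8}$$

First compare the tables of $T_S$ with the ideal ones, taking $c=\varepsilon$. For $\beta\le Q/(2h)$ we have $P_JF\approx_{2h\beta/Q}F$, so property (b) follows.

Next compare the tables of $T_S$ and $T_{S'}$. Lemma 1 allows $c=a$. Replacing $T_S$ by $T_{S'}$ therefore changes $\ln m_J(F)$ by $O(aJh\beta)$.

**Step 5: Changing the Reference.** Assume now that $\beta\le1/\varepsilon^+$. Let $\nu=\mu_{QS}+s\Delta$ for $s\in[0,1]$, where $\Delta=\mu_{QS'}-\mu_{QS}$. Use the tables (1) built from $T_S$, which are Lipschitz in $s$.

Put $b=C_2\max(Q,\beta)$, with $C_2\geq 1$ an absolute constant so large that the functions $G$ below belong to $\mathcal C_b$. If $C_0\ge2C_2$, then $2ba\le1$. The scheme property for $QS$ and $QS'$ then gives the hypothesis of Lemma 3 for $\Delta$.

For every $s$, the marginals of $M^0_j$ are $\mu P_j$ and $\mu P_{j-1}$. Hence $\sum_j\dot M_j^0(D_j)$ telescopes to $(\mu\dot P_J)(F)$. Subtracting this identity from (7) gives
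$$\frac d{ds}m_J(F)=(\mu\dot P_J)(F)+\sum_{j=0}^J(\mathrm I_j+\mathrm{II}_j),$$
where
$$\mathrm I_j=\sum_{y,z}(\rho_j\tau_j-\tau^0_j)\,D_j\,\big(\Delta(y)\nu(z)+\nu(y)\Delta(z)\big),\qquad \mathrm{II}_j=\sum_{y,z}(\rho_j\dot\tau_j-\dot\tau^0_j)\,D_j\,\nu(y)\nu(z).$$
In $\mathrm I_0$ the last factor is just $\Delta(y)$.

*The term $\mathrm I_j$.* Let $\omega=\rho_j\tau_j/\tau_j^0-1$. By (5), $|\omega|\lesssim\beta_j/Q$. In each variable, $1+\omega$ is bounded and belongs to $\mathcal C_{4\beta_j}$, so $\operatorname{Lip}\omega\lesssim\beta_j$. Apply Lemma 3 in each variable with $G=\tau^0_j\Gamma_j$ and $u=\omega v_j$. Since $b\|u\|_\infty+\operatorname{Lip}u\lesssim b\beta_j/Q$, we obtain
$$|\mathrm I_j|\lesssim a\,(b\beta_j/Q)\,M^0_j(\Gamma_j).\tag{9}$$

*The term $\mathrm{II}_j$.* Fix $y$ and $z$. Write $g=q_{j,y}q_{j-1,z}$ and $g_{y'}=g\cdot(q_{j,y'}+q_{j-1,y'})\in\mathcal C_{5\beta_j}$. Then
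$$\dot g=-\sum_{y'}\Delta(y')\,g_{y'}.$$
Let $\lambda$ attain the minimum that defines $T_S^j(g)$ at the current value of $s$. As a function of the parameter, $\lambda(g)-\tau_j$ is nonnegative and vanishes at $s$. So $\dot\tau_j=\lambda(\dot g)$ wherever the derivative exists. It follows that
$$\rho_j\dot\tau_j-\dot\tau_j^0=-\Delta(Gu),\qquad G(y')=\mu(g_{y'}),\qquad u(y')=\rho_j(z)\frac{\lambda(g_{y'})}{\mu(g_{y'})}-1.$$
Lemma 1 and (5) give $|u|\lesssim\beta_j/Q$. Since $1+u$ is bounded and belongs to $\mathcal C_{2\beta_j}$, we have $\operatorname{Lip}u\lesssim\beta_j$. Moreover $\nu(G)\le2\tau^0_j(y,z)$. Lemma 3 and $|D_j|\lesssim\Gamma_j$ now show that $\mathrm{II}_j$ also satisfies the bound (9).

*The remaining term.* The rows of $\dot P_J$ sum to zero, so
$$(\mu\dot P_J)(F)=\sum_{x,y,z}\mu(x)\dot P_J(x,y)P_{J-1}(x,z)D_J(y,z),$$
$$\dot P_J(x,y)=q_{J,y}(x)\Delta(y)-P_J(x,y)\sum_{y'}q_{J,y'}(x)\Delta(y').$$
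Apply Lemma 3 to the first part with $G(y)=q_{J,y}(x)\Gamma_J(y,z)$ and $u=v_J(\cdot,z)$. Apply it to the second part with $G(y')=q_{J,y'}(x)$ and $u=1$. The total is $O(ab\,M_J^0(\Gamma_J))$, which is the bound (9) for $j=J$.

**Conclusion.** We have $b\beta_j\theta_j/Q\lesssim h\beta$. If $\beta\le Q$, this follows from $\theta_j\le\beta r_j$. Otherwise it follows from $\beta_j\theta_j\le Q$. By (6), the change of reference therefore moves $\ln m_J(F)$ by $O(aJh\beta)$.

Changing first the reference and then the tables turns $\mu_S^+$ into $\mu_{S'}^+$. For $C_0$ large enough, we conclude that $\mu_S^+(F)\approx_{\beta\varepsilon^+}\mu^+_{S'}(F)$. ∎

### B.4 Measures at All Scales (Proposition 4)

**Iteration.** Take $n=2N$, $k_*=\lceil\log_2(20\ln N)\rceil$, and $h_k=C_0^k\ln 2n$. Put
$$\Theta=9600\,C_0\,h_{k_*}\ln N=(\log N)^{O(1)}.$$
Start from Proposition 2 with $\varepsilon_0=1/(2\Theta)$, and apply Proposition 3 repeatedly.

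Suppose that $k\le k_*$ and $N^{-20}\le\varepsilon_k\le\varepsilon_0$. Then $J\le30\ln N$ and $5\varepsilon_k\le1/Q<320\varepsilon_k$. Consequently
$$\varepsilon_k^2\le\varepsilon_{k+1}\le\Theta\varepsilon_k^2,\qquad\varepsilon_{k+1}/\delta_{k+1}\le\Theta\,\varepsilon_k/\delta_k .$$
In particular, $\Theta\varepsilon_k\le2^{-2^k}$. The first $k$ with $\varepsilon_k\le N^{-10}$ thus satisfies $k\le k_*$ and $\varepsilon_k\ge N^{-20}$.

Call this scheme $\mu$. One more step gives a $(\delta^+,\varepsilon^+,h^+)$-scheme $\mu^+$, with
$$Q\ge N^{10}/320,\qquad\varepsilon^+\le\Theta/Q^2,\qquad\Lambda:=4\max(\varepsilon^+/\delta^+,h^+)\le\exp\big(O((\log\log N)^2)\big).$$

**Distant Sets.** Let $|S|,|S'|\le N$ and $t=d_H(S,S')$. Embed $S\cup S'$ isometrically in $\ell_\infty$, and pair each point with a nearest point of the other set. Linear motion along these at most $2N$ pairs joins $S$ to $S'$ in $\lceil t/\delta^+\rceil$ steps of Hausdorff length at most $\delta^+$. Hence
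$$\mu^+_S(F)\approx_{\beta\varepsilon^+(1+t/\delta^+)}\mu^+_{S'}(F)\qquad\text{for }F\in\mathcal C_\beta,\quad 1\le\beta\le1/\varepsilon^+.\tag{10}$$

**Rescaling.** Given $j$, let $i$ be the integer with $Q^{i+1/2}\le\gamma_j<Q^{i+3/2}$. Define $\mu_S^j=\mu^+_{Q^iS}$.

Property 4 holds with $8^p=Q$. Property 1 follows from $\varepsilon^+\le Q^{-3/2}$. Property 2 is (10) with $\beta=4\gamma_j/Q^i$, because $\beta\varepsilon^+\le4\Theta Q^{-1/2}\le\eta$ for large $N$.

For property 3, take $u=1$ if $j$ and $j+1$ share the same $i$. Otherwise $\gamma_j=Q^{i+3/2}/8$, since $Q^{1/2}$ is a power of $8$. Property (a) gives $\mu^j_S=u\,\mu_{Q^{i+1}S}$ with $u\in\mathcal C_{Q^{i+1}}\subseteq\mathcal C_{\eta\gamma_j}$. Apply (b) on the space $Q^{i+1}S$ to the function $uF$, with $\beta=5Q^{1/2}/8$. For large $N$ this gives
$$\mu_S^{j+1}(uF)\approx_\eta\mu_{Q^{i+1}S}(uF)=\mu^j_S(F).\qquad∎$$

### B.5 The Random Descent (Theorem 1)

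A function that works for $N$ also works for smaller bounds. We may therefore assume that $N$ is large, and in particular that $\Lambda\le N$. Until the last step, all spaces have at most $N$ points.

For $F\in\mathcal C_{4\gamma_j}$ and $t=d_H(S,S')$, we have
$$\widehat T_S^j(F)\approx_{10\eta}\mu_S^j(F),\qquad\widehat T_S^j(F)\approx_{22\Lambda\gamma_jt}\widehat T^j_{S'}(F).\tag{11}$$
Lemma 1 gives the first relation, and also the second when $\Lambda\gamma_jt\le\eta$. For larger $t$, the second follows from the first and property 2.

Fix $\xi$. Write $\mathbb E_j$ for the expectation given the choices up to level $j$.

**Step 1: Localization.** Pick a point $a_j\in A_j$. Clusters of level $j$ have diameter at most $1/\gamma_j$. We have $p_{j,A}\in\mathcal C_{2\gamma_j}$ and $G_{j-1}\in\mathcal C_{2\gamma_j/7}$. On $S$, the denominator of $p_{j,A}$ lies in $[1,N]$. Hence
$$G_j(x)\le eN\,G_j(a_j)\,e^{-5\gamma_jd(x,a_j)/7}\qquad(x\in S).$$

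Let $F\in\mathcal C_{\gamma_j/4}$ and $i\in\{j,j+1\}$. Consider the probability measure proportional to $G_jF\mu^i_S$. On the ball of radius $1/\gamma_j$ around $a_j$, the function $G_jF$ is at least $e^{-3}G_jF(a_j)$. Together with property 1, this gives $\mathbb Ee^{\gamma_jd(\cdot,a_j)/4}\le Ne^{\Lambda+4}$ under this measure. Thus
$$\|d(\cdot,a_j)\|\lesssim\Lambda/\gamma_j.\tag{12}$$

**Step 2: The Limit Point.** Let $\pi_j$ and $\tilde\pi_j$ be the probability measures proportional to $G_j\mu_S^j$ and $G_j\mu_S^{j+1}$. By (11), the conditional probability that $A_{j+1}=A$ is $\approx_{20\eta}\tilde\pi_j(p_{j+1,A})$.

Combine this with (12) and with the bound $\sum_Ap_{j+1,A}(x)e^{\gamma_{j+1}d(x,A)}\le N$ for $x\in S$. We obtain $\|d(a_j,a_{j+1})\|\lesssim\Lambda/\gamma_j$, conditionally on the choices up to level $j$. So $a_j$ converges almost surely to a point $X\in S$, and under the same conditioning
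$$\|d(X,a_j)\|\lesssim\Lambda/\gamma_j.\tag{13}$$

Every $x\in S$ has positive probability. Indeed, with positive probability all clusters chosen up to level $j$ contain $x$. For large $j$, (13) then gives $X=x$ with positive conditional probability.

Next, $\tilde\pi_j$ is exactly the mixture of the possible measures $\pi_{j+1}$, with coefficients $\tilde\pi_j(p_{j+1,A})$. Hence $\mathbb E_j\pi_{j+1}\approx_{20\eta}\tilde\pi_j$. For $F\in\mathcal C_{\gamma_j/4}$, property 3 and (12) give
$$\pi_j(F)\approx_{2\eta}\frac{\tilde\pi_j(uF)}{\tilde\pi_j(u)}\approx_{O(\eta\Lambda)}\tilde\pi_j(F).$$
Here we replaced $u$ by $u(a_j)$ in both integrals, which costs a factor $e^{O(\eta\Lambda)}$.

Lemma 4 now yields $W_1(\pi_j,\mathbb E_j\pi_{j+1})\lesssim\eta\Lambda^2/\gamma_j$. Fix a 1-Lipschitz function $\varphi$ and put $\Phi_j=\mathbb E_j\varphi(X)$. By (12) and (13), $\mathbb E_j\pi_i(\varphi)\to\Phi_j$ as $i\to\infty$. Summing over the levels $i\ge j$ gives
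$$|\Phi_j-\pi_j(\varphi)|\lesssim\eta\Lambda^2/\gamma_j.\tag{14}$$

**Step 3: Few Levels Matter.** Let $X^{(j)}$ be the limit point obtained by rerunning the descent independently from level $j$ on. We claim that
$$\sum_{j\in\mathbb Z}\gamma_j\,\mathbb E\,d(X,X^{(j)})\lesssim\Lambda\ln^2N.\tag{15}$$

For $r\in2^{\mathbb Z}$, say that $x$ *branches at $r$* if $|B(x,3r)|\ge2|B(x,r/3)|$, where the balls are taken in $S$. Since $B(x,3r)\subseteq B(x,16r/3)$, each point branches at no more than $4\log_2N$ values of $r$. So the probabilities $b_r=\Pr[X\text{ branches at }r]$ sum to at most $4\log_2N$.

Suppose that $r\le d(x,x')<2r$. The two balls of radius $r/3$ around $x$ and $x'$ are disjoint, and they lie in both balls of radius $3r$. So one of the two points branches at $r$. The points $X$ and $X^{(j)}$ have the same law. With (13), this gives
$$\Pr[r\le d(X,X^{(j)})<2r]\le\min\{2b_r,\;e^{1-c\gamma_jr/\Lambda}\}$$
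for an absolute constant $c>0$.

Only $N^2$ values of $r$ can occur. For each of them, the levels with $c\gamma_jr\le3\Lambda\ln N$ contribute $O(b_r\Lambda\ln N)$ to the sum in (15). The other levels contribute $O(\Lambda/N^2)$. Summing over $r$ proves the claim.

**Step 4: Comparing Two Descents.** Let $t=d_H(S,S')>0$. Use the same $\xi$ for both descents, and mark the objects attached to $S'$ with primes.

Call level $j$ *good* if $|s_j-d(x,y)|>2t$ for all $x,y\in S$, including $x=y$. At a good level, if $x',y'\in S'$ lie within $t$ of $x,y\in S$, then $d(x,y)\le s_j$ if and only if $d(x',y')\le s_j$. The clusters of $S$ and $S'$ therefore correspond bijectively, with $d_H(A,A')\le t$. Moreover, $\gamma_jt<1/(2N)$.

All sufficiently negative levels are good, and all sufficiently large levels are bad. Let $k+1$ be the first bad level.

For $j\le k$ and corresponding choices of clusters, we have $G_j\approx_{3\gamma_jt}G'_j$ on $S\cup S'$. By (11), the transition probabilities $R_j$ and $R'_j$ defined by (3) satisfy $R_j\approx_{O(\Lambda\gamma_jt)}R'_j$. Since $\Lambda\gamma_kt\le1$, the probabilities of corresponding histories up to level $k$ differ by a bounded factor.

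Let $\mathbb E'$ average over the histories of the descent on $S'$, and evaluate $\Phi_j$ on the corresponding histories of $S$. Then
$$\mathbb E\varphi(X)-\mathbb E\varphi(X')=\sum_{j\le k}\mathbb E'[\Phi_{j-1}-\Phi_j]+\mathbb E'[\Phi_k-\Phi'_k].$$

Given the history before level $j$, the $j$-th term equals $\sum_A(R_j-R_j')(A)\,(\Phi_j-\Phi_{j-1})$, with $\Phi_j$ evaluated at $A_j=A$. Its absolute value is at most $O(\Lambda\gamma_jt)\,\mathbb E_{j-1}d(X,X^{(j)})$. Replace $\mathbb E'$ by $\mathbb E$ at the cost of a bounded factor, and apply (15). The sum over $j\le k$ is then $O(\Lambda^2t\ln^2N)$.

For the last term, property 2 gives $\pi_k(F)\approx_{O(\eta+\Lambda\gamma_kt)}\pi'_k(F)$ for $F\in\mathcal C_{\gamma_k/4}$. Also $d(a_k,a_k')\le2/\gamma_k$. By (12), Lemma 4 and (14),
$$|\Phi_k-\Phi_k'|\lesssim\Lambda^2t+\eta\Lambda^2/\gamma_k.$$

It remains to average over $\xi$. A fixed distance $D$ in $S$ makes level $j$ bad with probability at most $\min(1,8N\gamma_jt)$. If $D\ge4t$, this can happen at only $O(1)$ levels. If $D<4t$, it requires $1/\gamma_j\le12Nt$. In both cases $D$ contributes $O(Nt)$ to $\sum_j\Pr[j\text{ is bad}]/\gamma_j$. There are at most $N^2$ distances, so
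$$\mathbb E_\xi[1/\gamma_k]\lesssim N^3t.$$

Let $f_0(S)$ be the law of $X$, averaged over $\xi$. Since $\eta=N^{-4}$, we have proved
$$W_1(f_0(S),f_0(S'))\le L_0\,d_H(S,S'),\qquad L_0=O(\Lambda^2\ln^2N).\tag{16}$$

**Step 5: Scale Invariance and Unlimited Cloning.** The function $f_0$ is positive and compatible with isometries. Property 4 gives $f_0(8^pS)=f_0(S)$. Let $f_1(S)$ be the average of $f_0(cS)$, with $\ln c$ uniform in $[0,p\ln 8]$. The integrand is continuous in $c$, by (16) applied to dilated copies of $S$ in $\ell_\infty$. The function $f_1$ satisfies Axioms 1 and 2 as well as (16).

For a finite space $S'$ of any size, let $\rho$ be the minimum of $d_H(A,S')$ over the nonempty subsets $A\subseteq S'$ with $|A|\le N$. Draw a minimizing subset $A$ uniformly, draw $x$ from $f_1(A)$, and then draw a uniform point of $S'$ within distance $\rho$ of $x$. Let $f(S')$ be the law of this point. Then $f$ satisfies Axioms 1 and 2, and it agrees with $f_1$ on spaces with at most $N$ points.

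Finally, let $|S|\le N$ and $t=d_H(S,S')$. Choosing a nearest point of $S'$ for each point of $S$ shows that $\rho\le2t$. Every minimizer $A$ therefore satisfies $d_H(S,A)\le3t$, and
$$W_1(f(S),f(S'))\le(3L_0+2)\,t=\exp\big(O((\log\log N)^2)\big)\,t.\qquad∎$$
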